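# Commitment through Time Delay in Linear Quadratic Stochastic Stackelberg Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a long control delay can replace the commitment on which the open-loop Stackelberg strategy rests. The game is linear quadratic, with constant coefficients, nonnegative weights, coercive own-control costs and mean-square stable free dynamics. State and control delays enter both drift and diffusion. Nobody can commit, and the control of one player acts after a delay $\delta$. Suppose that a certain characteristic equation, which does not involve $\delta$, has no root in the closed right half-plane. Then for large $\delta$ the game has a unique linear subgame perfect equilibrium on every finite horizon. Its outcome is within $O(e^{-\gamma\delta})$ of the open-loop Stackelberg outcome led by the slow player, uniformly in the horizon. If there is a root in the open right half-plane and none on the imaginary axis, the approximation fails after an exponentially small change of the leader's cost. In a one-dimensional example no change is needed, and the threshold is the weight ratio $32$.

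## 1. Introduction

In an open-loop Stackelberg game the leader announces his whole control at the initial time, and the follower answers optimally. Simaan and Cruz [12] observed that a leader may later wish to break his announcement. The stochastic linear quadratic theory, developed from Yong [15], therefore presupposes that he can commit. Time-consistent alternatives were studied by Moon and Yang [10], Ni et al. [11] and Lü et al. [7]. These are different solution concepts, and their global solvability is difficult. It is proved in [7] in scalar cases, and under a full rank condition when the follower does not control the diffusion.

Time delay has mostly been regarded as an obstacle to computing the open-loop strategy. Xu and Zhang [14] treated deterministic systems. Xu et al. [13] treated a stochastic game in which only the leader is delayed. Meng and Shi [8] let state and control delays enter both drift and diffusion, and obtained a feedback representation under structural conditions. In all these works the leader is assumed to keep his word. However, a delayed control cannot be recalled once it has been chosen, so delay is itself a source of commitment. Kydland and Prescott [6] suggested that policy rules should take effect only after a delay, in order to exclude discretion. Clymo and Lanteri [2] gave conditions under which commitment over finitely many periods reproduces the Ramsey plan in fiscal models. Their private sector is competitive, so it does not try to influence the leader's later decisions.

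We take the dynamics of [8] with constant coefficients, give the leader his own delay $\delta$, and remove all power to commit. Both players act strategically. Under the positivity and stability assumptions (H1) and (H2) below, the contributions are the following.

- **A long delay can replace commitment.** If the characteristic equation (4.5) has no root with $\operatorname{Re}z\ge0$, then for large $\delta$ a linear subgame perfect equilibrium exists uniquely on every horizon. Its outcome is exponentially close to the open-loop Stackelberg outcome (Theorem 5.1). On horizons up to $(1+c)\delta$ no root condition is needed.
- **The root condition is sharp, apart from roots on the imaginary axis.** It is necessary if the conclusion is to survive exponentially small changes of the leader's cost (Theorem 5.2).
- **Delay can fail, however long it is.** In a scalar game, without any perturbation, the uniform approximation holds if the ratio of the state weights is below $32$ and fails if it is above $32$ (Theorem 6.1).

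Several tools are classical. We use a Volterra form of delay systems (compare [9]), a renewal equation for second moments (compare [1]), triangular factorization [4], the weighted estimate of Combes and Thomas [3], and the Paley–Wiener argument for convolution equations [5]. The new ingredient is a feedback loop between the two players' most recent decisions. This loop does not weaken as $\delta$ grows, and its stability decides the question.

Section 2 states the problem. Section 3 reduces subgame perfection to deterministic kernel equations. Section 4 solves the problems of the follower and the leader that arise for infinite delay. Section 5 proves the main results, Section 6 gives two examples, and Section 7 concludes.

## 2. Problem statement

Fix $h\ge0$, and let $\delta\ge h+1$ and $t_0<T-\delta$. The horizon is $T-t_0$. Put $\delta_0=0$, $\delta_1=h$, $\delta_2=\delta$. Let $W$ be a one-dimensional Brownian motion starting at time $t_0$, with augmented filtration $\{\mathcal F_t\}$. For processes, $\|\cdot\|$ is the norm of $L^2(dt\times d\mathbb P)$.

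The positive constants $c,\gamma,M$, and those implied by $\lesssim$ and $O(\cdot)$, may change from line to line. Unless stated otherwise, they depend only on $h$ and the coefficient matrices.

Let $\mathfrak A$ be the class of operators on vector-valued $L^2((-\infty,T])$ of the form
$$(Uf)(t)=U^\circ(t)f(t)+\int U(t,s)f(s)ds$$
for which
$$\|U\|:=\sup|U^\circ(t)|+\sup|U(t,s)|+\sup_t\int|U(t,s)|ds+\sup_s\int|U(t,s)|dt<\infty .$$
All suprema are essential. This norm is complete and submultiplicative, and it dominates the operator norm $\|U\|_{op}$. We call $U$ a *kernel* if $U^\circ=0$, and *localized* if $|U(t,s)|\le Me^{-\gamma|t-s|}$ for some $M,\gamma>0$. Sums, products and adjoints of localized operators are localized.

Write $v_i(t)=u_i(t-\delta_i)\in\mathbf R^{k_i}$ and $\xi(t)=(X(t),X(t-h),v_1(t),v_2(t))$. The state $X\in\mathbf R^n$ satisfies
$$\begin{cases}dX(t)=[\mathcal A\xi(t)+b(t)]dt+[\mathcal C\xi(t)+\bar b(t)]dW(t),\quad t\in[t_0,T],\\ X=\varphi\text{ on }[t_0-h,t_0],\qquad u_i=\eta_i\text{ on }[t_0-\delta_i,t_0),\end{cases}\tag{2.1}$$
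with constant matrices $\mathcal A=[A,\bar A,\bar B_1,\bar B_2]$ and $\mathcal C=[C,\bar C,\bar D_1,\bar D_2]$. Player 1 is called the follower and Player 2 the leader. Their costs are
$$J_i=\mathbb E\Big[\int_{t_0}^T\big(\xi^\top\mathcal Q_i\xi+2f_i^\top\xi\big)dt+X(T)^\top G_iX(T)\Big],\qquad i=1,2,\tag{2.2}$$
with constant symmetric $\mathcal Q_i,G_i$. The *data* $d=(\varphi,\eta_i,b,\bar b,f_i)$ consist of a continuous $\varphi$, square integrable $\eta_i$, and adapted square integrable $b,\bar b,f_i$. We let $\|d\|$ be the sum of their norms.

Let $\mathcal V_i$ be the space of square integrable processes $v_i$ on $[t_0+\delta_i,T]$ such that $v_i(\cdot+\delta_i)$ is adapted, and put $\mathcal V=\mathcal V_1\times\mathcal V_2$. Decisions that would act after $T$ are omitted.

To discuss robustness, we allow an extra term $\|Uv\|^2$ in $J_2$. Here $U\in\mathfrak A$, $\|U\|\le1$, acts pathwise on $v\in\mathcal V$ extended by zero. The game (2.1)–(2.2) is the case $U=0$.

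The following assumptions hold throughout.

**(H1)** $G_i\ge0$, and $\xi^\top\mathcal Q_i\xi\ge c|v_i|^2$ for all $\xi$, $i=1,2$.

**(H2)** The solution of $dX=[AX+\bar AX(\cdot-h)]dt+[CX+\bar CX(\cdot-h)]dW$ with $X(0)=x$ and zero past satisfies $\mathbb E|X(t)|^2\le Me^{-\gamma t}|x|^2$.

Let $\Phi$ be the fundamental matrix of $\dot x=Ax+\bar Ax(\cdot-h)$, equal to zero for $t<0$. It decays exponentially, because $\Phi(t)x=\mathbb EX(t)$ in (H2). Put
$$\Psi_0=C\Phi+\bar C\Phi(\cdot-h),\qquad\mathcal T_0P=\int_0^\infty\Psi_0^\top P\Psi_0\,dt .$$
The diffusion coefficient in (H2) satisfies $Z(t)=\Psi_0(t)x+\int_0^t\Psi_0(t-s)Z(s)dW(s)$. Iterating Itô's isometry gives $\sum_{k\ge1}x^\top(\mathcal T_0^kI)x\le\mathbb E\int_0^\infty|Z|^2dt<\infty$. Hence $P_0:=\sum_{k\ge0}\mathcal T_0^kI$ satisfies $P_0=I+\mathcal T_0P_0$. It follows that $Z\mapsto\int\Psi_0(\cdot-s)Z(s)dW(s)$ is a strict contraction in the norm weighted by $P_0$.

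Variation of constants now gives $\|\xi\|^2+\mathbb E|X(T)|^2\lesssim\|v\|^2+\|d\|^2$. Therefore
$$J_i=\mathcal J_i(v,v)+2\langle F_i,v\rangle+\text{const},\qquad c\|v_i\|^2\le\mathcal J_i(v,v)\lesssim\|v\|^2,\qquad\|F_i\|\lesssim\|d\|,\tag{2.3}$$
where the symmetric form $\mathcal J_i$ does not depend on $d$.

Let $\mathcal S_1=\mathcal V_1\times\{0\}$ and $\mathcal S_2=\{v:\mathcal J_1(v,\mathcal S_1)=0\}$. By (2.3), $\mathcal S_2$ is the graph of a bounded operator over $\mathcal V_2$, namely the linear part of the follower's best response. Also $\mathcal J_2$ is coercive on $\mathcal S_2$. So the *open-loop Stackelberg strategy* $v^S$ exists uniquely, satisfies $\|v^S\|\lesssim\|d\|$, and is characterized by
$$\mathcal J_i(v^S,a)+\langle F_i,a\rangle=0,\qquad a\in\mathcal S_i,\ i=1,2.\tag{2.4}$$

We now describe the game without commitment. The players observe the noise, the state and all past decisions. Put $d\mathcal M=dX-\mathcal A\xi\,dt$. A pair of *linear strategies* is a rule
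$$\begin{aligned}v_i(t)=g_i(t)&+\int_{t_0}^{t-\delta_i}K_{i0}(t,s)d\mathcal M(s)+\sum_{j=1}^2\int_{t_0+\delta_j}^{(t-\delta_i+\delta_j)\wedge T}K_{ij}(t,s)v_j(s)ds\\&+\mathbf 1_{\{i=1,\ t\ge t_0+\delta\}}\kappa(t)v_2(t),\end{aligned}\tag{2.5}$$
with bounded deterministic gains $K,\kappa$ and an offset $g\in\mathcal V$. By variation of constants, this class contains the usual bounded feedbacks of the current state, its distributed past and the pending controls. Together with (2.1), the rule is a uniquely solvable linear stochastic Volterra system.

A *deviation* is a triple $w=(w_0,w_1,w_2)$. The adapted square integrable process $w_0$ is added to the drift of $X$, and $w_i\in\mathcal V_i$ is added to $g_i$. The value $w_j(s)$ has *decision time* $s-\delta_j$. Denote the resulting costs by $J_i[w]$.

By a deviation in $\mathcal V_i$, Player $i$ can realize any admissible control against the other's rule. Indeed, one fixes $v_i$, solves for the other variables, and reads off $w_i$.

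**Definition 2.1.** The rule (2.5) is a *linear subgame perfect equilibrium* if $J_i[w+w']\ge J_i[w]$ for $i=1,2$, every $r\in[t_0,T]$, every deviation $w$ supported on decision times before $r$, and every $w'\in\mathcal V_i$ supported on decision times after $r$.

Thus neither player gains by deviating, whatever disturbances and deviations have occurred before. When this equilibrium exists uniquely for all data, we denote its outcome by $\xi^E$, the Stackelberg outcome by $\xi^S$, and define the *commitment gap*
$$\mathcal E=\sup_{\|d\|\le1}\|\xi^E-\xi^S\|.$$
Our problem is to decide whether $\mathcal E\to0$ as $\delta\to\infty$, uniformly in the horizon.

## 3. Equilibrium problem without commitment

In this section we replace Definition 2.1 by deterministic equations for the gains and a linear equation for the offset.

For deterministic inputs $(v_0,v_1,v_2)$ let
$$x(t)=\int_{-\infty}^t\Phi(t-s)[v_0+\bar B_1v_1+\bar B_2v_2](s)ds .$$
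Let $\mathcal G$ map the inputs to $(x,x(\cdot-h),v_1,v_2)$, and let $\mathcal G_T$ map them to $x(T)$. For a bounded symmetric matrix function $P$ put
$$H^i[P]=\mathcal G^*(\mathcal Q_i+\mathcal C^\top P\mathcal C)\mathcal G+\mathcal G_T^*G_i\mathcal G_T+\mathbf 1_{\{i=2\}}U^*U ,$$
where $U$ ignores $v_0$. This operator is localized when $U=0$.

Double subscripts in $\{0,1,2\}$ denote blocks, and a single subscript denotes a block column. The projection $\Pi_{ij}$ deletes the multiplication part and keeps the kernel on $\{t-\delta_i>s-\delta_j\}$. A kernel $Y$ is *causal* if $Y_{0j}=0$ and $Y_{ij}=\Pi_{ij}Y_{ij}$. In this section all inputs are restricted to decision times at least $t_0$.

Replace $d\mathcal M$ in (2.5) by $v_0dt=w_0dt$, and $g_i$ by $w_i$. The solution is $v=Lw$, where
$$L=S(I-KS)^{-1},\qquad S(v_0,v_1,v_2)=(v_0,v_1+\kappa v_2,v_2).$$
By Volterra inversion, gains correspond one-to-one to operators $L=S(I+\ell)$ with $\ell$ bounded and causal.

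Given $L$, define $N^i$ and $P_i$ by
$$N^i=L^*H^i[P_i]L,\qquad P_i(s)=N^i_{00}(s,s).\tag{3.1}$$
The diagonal value is the deterministic cost of a unit impulse of $v_0$ at time $s$:
$$\begin{aligned}N^i_{00}(s,s):={}&\int_s^T(\mathcal GL)_0(t,s)^\top[\mathcal Q_i+\mathcal C^\top P_i(t)\mathcal C](\mathcal GL)_0(t,s)dt\\&+(\mathcal G_TL)_0(s)^\top G_i(\mathcal G_TL)_0(s)+\mathbf 1_{\{i=2\}}\int(UL)_0(t,s)^\top(UL)_0(t,s)dt .\end{aligned}$$
So (3.1) is a linear backward Volterra equation for $P_i$. Its Neumann series gives a unique bounded solution, and $P_i\ge0$.

Take zero data and zero offset. For a deviation $w$, let $\mathbb Lw\in\mathcal V$ be the resulting controls, $Z^w=\mathcal C\xi$ the diffusion coefficient, and $\mathcal N_i(w,w)$ the cost of Player $i$. The map $\mathbb L$ restricts to a bijection of $\mathcal V$, on which $\mathcal N_i(w,w')=\mathcal J_i(\mathbb Lw,\mathbb Lw')$.

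**Lemma 3.1.** *For all deviations $w,w'$,*
$$\mathcal N_i(w,w')=\mathbb E\langle N^iw,w'\rangle_{L^2}+\mathcal I_i(w,w')+\mathcal I_i(w',w),\tag{3.2}$$
*where*
$$\mathcal I_i(w,w')=\sum_{j=0}^2\mathbb E\int w_j(t)^\top\int_{t_0}^{t-\delta_j}N^i_{j0}(t,s)Z^{w'}(s)dW(s)\,dt .$$

*Proof.* Since $d\mathcal M=w_0dt+Z^wdW$, the stochastic Fubini theorem gives
$$\xi=\mathcal GLw+\int(\mathcal GL)_0(\cdot,s)Z^w(s)dW(s),\tag{3.3}$$
and the same formulas hold for $X(T)$ and $Uv$ with $\mathcal G_T$ and $U$ in place of $\mathcal G$. Insert them in $\mathcal N_i(w,w)+\mathbb E\int(Z^w)^\top P_iZ^wdt$, which is the cost with running weight $\mathcal Q_i+\mathcal C^\top P_i\mathcal C$.

The square of the first terms is $\mathbb E\langle N^iw,w\rangle_{L^2}$. By Itô's isometry and (3.1), the square of the stochastic integrals is $\mathbb E\int(Z^w)^\top P_iZ^wds$, which cancels the added term. The mixed term is $2\mathcal I_i(w,w)$, because $w_j(t)$ is $\mathcal F_{t-\delta_j}$-measurable. Polarization gives (3.2). ∎

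Let $\kappa[P]=-(H^1[P]^\circ_{11})^{-1}H^1[P]^\circ_{12}$, and let $S[P]$ be the corresponding $S$. By (H1), $\kappa[P](t)$ is a smooth function of $P(t)$ near the nonnegative matrices. From now on we absorb into $g$ the contribution to (2.5) of the solution of (2.1) with $v=0$.

**Theorem 3.1.** *The rule (2.5) is a linear subgame perfect equilibrium if and only if*
$$\kappa=\kappa[P_1],\qquad\Pi_{ij}N^i_{ij}=0\quad(i=1,2,\ j=0,1,2),\tag{3.4}$$
$$\mathcal N_i(g,w_i)+\langle F_i,\mathbb Lw_i\rangle=0\quad(w_i\in\mathcal V_i,\ i=1,2).\tag{3.5}$$
*Moreover, (3.4) implies that*
$$\mathcal N_i(w_i,w_i)=\mathbb E\int w_i^\top\Omega_iw_i\,dt,\qquad\Omega_i:=(N^i_{ii})^\circ\ge cI.\tag{3.6}$$

*Proof.* For $w,w'$ as in Definition 2.1,
$$J_i[w+w']-J_i[w]=\mathcal N_i(w',w')+2\mathcal N_i(g+w,w')+2\langle F_i,\mathbb Lw'\rangle .$$
As $\mathcal N_i\ge0$, equilibrium is equivalent to (3.5) together with $\mathcal N_i(w,w')=0$ for all such $w,w'$.

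For deterministic $w,w'$, the terms $\mathcal I_i$ vanish. Varying $r$ then gives $\Pi_{ij}N^i_{ij}=0$ and $(N^1_{12})^\circ=0$. The latter is the only multiplication block that can pair an earlier deviation with a later decision of the player concerned. Its vanishing means $\kappa=\kappa[P_1]$.

Conversely, (3.4) makes the first term of (3.2) and $\mathcal I_i(w',w)$ vanish. Also $\mathcal I_i(w,w')=0$, since $Z^{w'}=0$ before $r$.

Finally, the self-adjoint block $N^i_{ii}$ has no kernel below the diagonal, so it equals $\Omega_i$. With (3.2) and (H1) this gives (3.6). ∎

Equations (3.1) and (3.4) take the place of the coupled Riccati equations.

**Lemma 3.2.** *Equations (3.1) and (3.4) have at most one bounded solution.*

*Proof.* Let $(L,P)$ and $(\tilde L,\tilde P)$ be solutions. Constants in this proof may depend on them. Suppose that $P=\tilde P$ on $[r,T]$ and that the columns of $L,\tilde L$ with decision time after $r$ agree. This is trivial for $r=T$.

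Restrict to decision times after $r-\eta$, where $0<\eta<1$. On this set $\kappa=\tilde\kappa$, since $r-\eta+\delta>r$. Thus $\tilde L=L(I+Y)$, where $Y$ is causal and has nonzero columns only in the window $[r-\eta,r]$. With $p_i=\tilde P_i-P_i$,
$$\tilde N^i=(I+Y)^*N^i(I+Y)+(\mathcal C\mathcal G\tilde L)^*p_i(\mathcal C\mathcal G\tilde L).$$

In rows with decision time after $r$, (3.4) reduces to $(N^iY)_{ij}=0$. The kernel of block row $i$ of $N^i$ involves only later decision times. The multiplication parts of these two rows form a triangular matrix with diagonal $\Omega_1,\Omega_2$. By Gronwall's inequality, $Y=0$ in these rows. So both the rows and the columns of $Y$ lie in the window.

The coordinates $(1,t)$ and $(2,t)$ cannot both lie in the window, because $\delta-h>\eta$. Hence the only term of (3.4) containing $Y$ outside an integral over the window is $\Omega_iY_{ij}$. From (3.4) and (3.1) we get
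$$\sup|Y|\lesssim\eta\sup|Y|+\sup|p|,\qquad\sup|p|\lesssim\eta(\sup|Y|+\sup|p|).$$
For small $\eta$, independent of $r$, both vanish. Finitely many steps reach $t_0$. ∎

## 4. Optimization problems of the follower and the leader

If the leader made all his decisions before the follower made any, (3.4) would split into two successive optimization problems. We now solve these on $(-\infty,T]$, with $U=0$. Nothing in this section depends on $\delta$. We also allow $T=\infty$, without terminal costs.

**Lemma 4.1.** *Let $H$ be self-adjoint and localized, with $H\ge c$ and $H^\circ\ge c$. Let $H_s$ be its compression to $(s,T)$, $s\ge-\infty$. Then $H_s^{-1}$ is localized, uniformly in $s$. The operator*
$$\mathsf L(H)=I+\ell,\qquad\ell(\cdot,s)=-H_s^{-1}\big[\mathbf 1_{(s,T)}H(\cdot,s)\big],$$
*is localized and satisfies $\mathsf L(H)^*H\mathsf L(H)=H^\circ$. In particular it has a localized left inverse.*

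*Proof.* Write $H_s=a+k$, where $a$ is the multiplication part. By Schur's test there is $\gamma'>0$ such that $\|e^{\gamma'\psi}H_se^{-\gamma'\psi}-H_s\|_{op}\le c/2$ for every bounded $1$-Lipschitz $\psi$. Hence $\|e^{\gamma'\psi}H_s^{-1}e^{-\gamma'\psi}\|_{op}\le2/c$. We have
$$H_s^{-1}=a^{-1}-a^{-1}ka^{-1}+a^{-1}kH_s^{-1}ka^{-1}.$$
The kernel of $kH_s^{-1}k$ is $\langle k(\cdot,t),H_s^{-1}k(\cdot,t')\rangle$. Taking $\psi=|\cdot-t'|\wedge|t-t'|$ bounds it by $Me^{-\gamma'|t-t'|}$. This proves both localization claims.

By construction, the kernel of $H(I+\ell)$ vanishes for $t>s$. So does the kernel of $(I+\ell)^*H(I+\ell)$. Being self-adjoint, this operator equals $H^\circ$. ∎

We begin with the follower. For $P\ge0$, let $x^\top\mathsf m(P)(s)x$ be the minimum of the deterministic cost $H^1[P]$ after an impulse $x$ at time $s$, with $v_2=0$ and $v_1\in L^2(s+h,T)$. The minimizer is $V_{10}(\cdot,s)x$, where
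$$V_{10}(\cdot,s)=-(H^1[P]_{11})_{s+h}^{-1}\big[\mathbf 1_{(s+h,T)}H^1[P]_{10}(\cdot,s)\big].$$
The map $\mathsf m$ is monotone. By this formula it is continuous under bounded pointwise convergence. The choice $v_1=0$ gives $\mathsf m(MP_0)\le MI+M\mathcal T_0P_0=MP_0$ for large $M$. Hence the iterates of $\mathsf m$ from $0$ increase to a bounded fixed point $\bar P_1$.

From now on $V_{10}$ corresponds to $\bar P_1$. Put
$$\Psi(\cdot,s)=\Psi_0(\cdot-s)+\mathcal C\mathcal G_1V_{10}(\cdot,s),\qquad(\mathcal Tp)(s)=\int_s^T\Psi(t,s)^\top p(t)\Psi(t,s)dt .$$
Young's inequality and (H1) give, respectively,
$$\mathcal TP_0\le P_0-\tfrac12I+M\int V_{10}^\top V_{10}\,dt,\qquad\bar P_1-\mathcal T\bar P_1\ge c\int V_{10}^\top V_{10}\,dt .$$
Thus $\Theta=P_0+(M/c)\bar P_1$ is bounded, $\Theta\ge I$, and $\mathcal T\Theta\le\Theta-\frac12I$. Since $\mathcal T$ preserves order, there is $\vartheta<1$ with
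$$\mathcal T\Theta\le\vartheta\Theta,\qquad\|\mathcal T^k\|_{L^\infty\to L^\infty}\lesssim\vartheta^k.\tag{4.1}$$
The second bound also holds for compressions of $\mathcal T$ to intervals.

We turn to the leader. Equation (3.1) for $i=2$, with the column $L_0=(I,V_{10},0)$, reads $P_2=\mathcal TP_2+{}$a bounded nonnegative function. By (4.1) it has a unique bounded solution $\bar P_2\ge0$. Define
$$\bar S=S[\bar P_1],\qquad\bar H^i=\bar S^*H^i[\bar P_i]\bar S,\qquad\Gamma=-(\bar H^1_{11})^{-1}\bar H^1_{12}.$$
The best response $\Gamma$ is a kernel, because $(\bar H^1_{12})^\circ=0$. Let $\hat H$ be the operator of the form $\bar H^2$ on the inputs $(0,\Gamma v_2,v_2)$. By (H1), Lemma 4.1 applies to $\bar H^1_{11}$ and $\hat H$. Set
$$V=\begin{bmatrix}I&0&0\\V_{10}&V_{11}&\Gamma V_{22}\\0&0&V_{22}\end{bmatrix},\qquad V_{11}=\mathsf L(\bar H^1_{11}),\quad V_{22}=\mathsf L(\hat H),\qquad\bar N^i=V^*\bar H^iV.\tag{4.2}$$
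All these operators are localized. By construction,
$$\bar N^1_{11}=\bar\Omega_1,\quad\bar N^2_{22}=\bar\Omega_2,\quad\bar N^1_{12}=0,\quad\Pi_{10}\bar N^1_{10}=0,\quad\bar P_i(s)=\bar N^i_{00}(s,s),\tag{4.3}$$
where $\bar\Omega_i\ge cI$ are multiplication operators.

For $T=\infty$ the construction is translation invariant. We mark its objects by a superscript $\infty$.

**Lemma 4.2.** *As $T-t\to\infty$, we have $\bar\Omega_i(t)\to\Omega_i^\infty$ and $\sup_s|\bar N^i(t,s)-N^{i,\infty}(t,s)|\to0$.*

*Proof.* Let $D=\bar P_1-P_1^\infty$ on $(-\infty,T]$, and $D=0$ after $T$. Use the minimizer of each of the two follower problems in the other one, truncated or continued by zero. The terminal cost and the cost after $T$ are exponentially small in $T-s$. Hence
$$D\le\mathcal T^\infty D+Me^{-\gamma(T-s)}I,\qquad-D\le\mathcal T(-D)+Me^{-\gamma(T-s)}I .$$
Both operators preserve bounded functions that vanish at $-\infty$. Iteration and (4.1) give $D(s)\to0$.

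Call a localized operator $E$ *negligible* if $|E^\circ(t)|+\sup_s|E(t,s)|\to0$ as $t\to-\infty$. By dominated convergence, such operators form an ideal among the localized ones. Extend the operators to be inverted by the identity after $T$. If $H-H'$ is negligible, then so is $H_s^{-1}-H_s'^{-1}=H_s^{-1}(H'-H)_sH_s'^{-1}$, uniformly in $s$, by Lemma 4.1.

It follows that $V_{10}-V_{10}^\infty$ is negligible. Then $(I-\mathcal T)(\bar P_2-P_2^\infty)$ vanishes at $-\infty$, and by (4.1) so does $\bar P_2-P_2^\infty$. The remaining objects in (4.2) are obtained by products, adjoints and the inversions just treated. ∎

Define the *externality kernels*
$$e_1(r)=(\Omega_1^\infty)^{-1}N^{2,\infty}_{11}(r,0),\qquad e_2(r)=(\Omega_2^\infty)^{-1}N^{1,\infty}_{22}(0,r),\qquad r>0.\tag{4.4}$$
The kernel $e_i$ measures the joint effect of two deviations of Player $i$, made $r$ apart, on the other player's cost.

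We call $z$ with $\operatorname{Re}z\ge0$ a *characteristic root* if the equation
$$\psi(r)=\int_r^\infty\!\!\int_0^\infty e^{-za}\,e_2(a+r'-r)\,\psi(r')\,e_1(a)\,dr'da\tag{4.5}$$
has a nonzero solution in $\mathsf H=L^2((0,\infty);\mathbf C^{k_2\times k_1})$.

**Remark 4.1.** After the substitution $a=r+a'$, the right side of (4.5) is a product of two Hankel operators and two multipliers of modulus at most one. Hence there is no characteristic root if $\|e_1\|_{L^1}\|e_2\|_{L^1}<1$.

## 5. Equilibrium problem with a long delay

We solve (3.1) and (3.4) near the operator (4.2). Fix $\gamma$ smaller than the decay rates of the finitely many localized operators used below, and put
$$\varepsilon=e^{-\gamma\delta}+\|U\|^2 .$$
Let $V^\delta$ be $V$ with its block $V_{12}$ replaced by $\Pi_{12}V_{12}$. Then $V^\delta-I$ is causal and $\|V^\delta-V\|\lesssim e^{-\gamma\delta}$.

The unknown is $\mathbf x=(p_1,p_2,Y)$, with $p_i$ bounded and symmetric and $Y\in\mathfrak A$ causal. Its norm is $\|\mathbf x\|=\sup|p_1|+\sup|p_2|+\|Y\|$. Set
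$$P_i=\bar P_i+p_i,\qquad L=S[P_1]V^\delta(I+Y),\qquad N^i=L^*H^i[P_i]L .$$
The residual $\mathbf R(\mathbf x)$ lies in the same space as $\mathbf x$. Its components are
$$\mathbf R_i(s)=P_i(s)-N^i_{00}(s,s),\qquad\mathbf R_{ij}=\Pi_{ij}N^i_{ij}.$$
On a fixed ball, $\mathbf R$ is smooth, with uniformly bounded first and second derivatives.

We assign the time $s$ to $p_i(s)$, and the time $s-\delta_j$ to $Y_{ij}(t,s)$. Let $\chi_{\mathbb I}$ keep the entries whose time lies in the interval $\mathbb I$. By causality, $\chi_{[r,T]}\mathbf R(\mathbf x)$ depends only on $\chi_{[r,T]}\mathbf x$. We call $\mathbf x=\chi_{[r,T]}\mathbf x$ a *solution on* $[r,T]$ if $\chi_{[r,T]}\mathbf R(\mathbf x)=0$. It solves (3.1) and (3.4) for every $t_0\ge r$.

**Lemma 5.1.** *We have $\|\mathbf R(0)\|\lesssim\varepsilon$ and $\|\mathbf R_{12}(0)\|\lesssim e^{-\gamma\delta}$, while $\mathbf R_1(0)$, $\mathbf R_{11}(0)$ and $\mathbf R_{10}(0)$ vanish. Moreover $\mathbf R'(0)=\mathcal D+O(\varepsilon)$, where $\mathcal D$ is bounded and block lower triangular in the order*
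$$p_1,\quad Y_{11},\quad Y_{10},\quad(Y_{12},Y_{21}),\quad p_2,\quad Y_{22},\quad Y_{20}.$$
*Its diagonal blocks are $I-\mathcal T$, $\bar\Omega_1$, $\bar\Omega_1$, $\mathcal B$, $I-\mathcal T$, $\bar\Omega_2$, $\bar\Omega_2$, where*
$$\mathcal B(\alpha,\beta)=\big(\bar\Omega_1\alpha+\Pi_{12}(\beta^*\bar N^1_{22}),\ \ \bar\Omega_2\beta+\Pi_{21}(\alpha^*\bar N^2_{11})\big).$$

*Proof.* The projections $\Pi_{20}$ and $\Pi_{21}$ keep only lags $t-s>\delta-h$. So they send a localized operator to $O(e^{-\gamma\delta})$. Columns $0$ and $1$ of $V^\delta$ and $V$ agree, and $U$ does not enter $N^1$. With (4.3), this proves the claims on $\mathbf R(0)$.

Up to $O(\varepsilon)\|\mathbf x\|$, the derivative of $\mathbf R_i$ is
$$(I-\mathcal T)p_i-\sum_{j=1}^2\int\big[Y_{j0}^\top\bar N^i_{j0}+(\bar N^i_{j0})^\top Y_{j0}\big](t,s)\,dt .$$
The variation of $S$ does not contribute, because $V_{20}=0$. The term $j=2$ involves only $\Pi_{20}\bar N^i_{20}$, so it is $O(\varepsilon)\|\mathbf x\|$. The term $j=1$ vanishes for $i=1$.

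With the same error, the derivative of $\mathbf R_{ij}$ in $Y$ is $\Pi_{ij}(\bar N^iY+Y^*\bar N^i)_{ij}$. By (4.3), its blocks are
$$\begin{aligned}
(1,1):&\quad\bar\Omega_1Y_{11},\\
(1,0):&\quad\bar\Omega_1Y_{10}+\Pi_{10}(Y_{21}^*\bar N^1_{20}),\\
(1,2):&\quad\bar\Omega_1Y_{12}+\Pi_{12}(Y_{21}^*\bar N^1_{22}),\\
(2,1):&\quad\bar\Omega_2Y_{21}+\Pi_{21}(Y_{12}^*\bar N^2_{11}+\bar N^2_{21}Y_{11})+\Pi_{21}(Y_{22}^*\bar N^2_{21}),\\
(2,2):&\quad\bar\Omega_2Y_{22}+\Pi_{22}(\bar N^2_{21}Y_{12}+Y_{12}^*\bar N^2_{12}),\\
(2,0):&\quad\bar\Omega_2Y_{20}+\Pi_{20}(\bar N^2_{21}Y_{10}+Y_{12}^*\bar N^2_{10}+Y_{22}^*\bar N^2_{20}).
\end{aligned}$$
By causality of $Y$, the last terms of $(1,0)$ and $(2,1)$ involve only $\Pi_{20}\bar N^1_{20}$ and $\Pi_{21}\bar N^2_{21}$. They are therefore $O(\varepsilon)\|\mathbf x\|$.

Finally, $\mathbf R_{1j}$ does not depend on $p_2$. The derivative of $\mathbf R_{21}$ in $p$ is $O(\varepsilon)$, again by localization. Deleting the small terms defines $\mathcal D$. ∎

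**Remark 5.1.** The block $\mathcal B$ is the loop mentioned in the introduction. If the leader reacts to the follower's recent decisions, the follower exploits this and changes his own reaction to the leader's recent decisions. The leader exploits that change in turn. Neither step is small for large $\delta$.

Eliminating $\alpha$ from $\mathcal B$ leaves $\bar\Omega_2(I-\mathcal K)\beta$. To describe $\mathcal K$, put $T'=T-\delta$. Let $\mathfrak B$ be the space of kernels $\beta=\Pi_{21}\beta$ in $\mathfrak A$, written in decision times as $\beta(\tau,\sigma)$, $\sigma<\tau\le T'$. Then
$$(\mathcal K\beta)(\tau,\sigma)=\iint_{\tau<\sigma'<\tau'<T'}E_2(\tau,\tau')\,\beta(\tau',\sigma')\,E_1(\sigma',\sigma)\,d\tau'd\sigma',\tag{5.1}$$
where
$$E_2(\tau,\tau')=(\bar\Omega_2^{-1}\bar N^1_{22})(\tau+\delta,\tau'+\delta),\qquad E_1(\sigma',\sigma)=(\bar\Omega_1^{-1}\bar N^2_{11})(\sigma'+h,\sigma+h).$$
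The elimination commutes with compression to an interval, because the time $\tau$ of $\alpha$ lies between $\sigma$ and $\sigma'$.

Put $|\beta|_*=\sup_\sigma\|\beta(\cdot,\sigma)\|_{L^2}\lesssim\|\beta\|$. Since $\beta$ vanishes for $\tau'<\sigma'$, the domain in (5.1) may be replaced by the square $(\tau,T')^2$. The Cauchy–Schwarz inequality gives
$$|(\mathcal K\beta)(\tau,\sigma)|\lesssim e^{-\gamma(\tau-\sigma)}\min\{|\beta|_*,\|\beta\|_{op}\}.\tag{5.2}$$
Let $\mathcal D_{\mathbb I}$ denote the compression of $\mathcal D$ to $\mathbb I$.

**Lemma 5.2.**

(a) *For every bounded interval $\mathbb I$, $\|\mathcal D_{\mathbb I}^{-1}\|\lesssim\exp(M|\mathbb I\cap(-\infty,T']|)$.*

(b) *Suppose that no characteristic root is purely imaginary, zero included. Then $\|\beta\|\lesssim\|(I-\mathcal K)\beta\|$ on $\mathfrak B$, and $\|\mathbf x\|\lesssim\|\mathcal D\mathbf x\|$. The operator $I-\mathcal K$ is onto if and only if there is no characteristic root at all. In that case $\|\mathcal D^{-1}\|\lesssim1$.*

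*Proof.* By triangularity and (4.1), it suffices to treat $I-\mathcal K$. Regard $\beta_\sigma=\beta(\sigma+\cdot,\sigma)$ as an element of $\mathsf H$. By (5.2), $\mathcal K$ maps $\mathfrak L=L^\infty((-\infty,T'];\mathsf H)$ boundedly into the complexification of $\mathfrak B$, which is contained in $\mathfrak L$. Hence lower bounds and surjectivity may be examined in $\mathfrak L$. There,
$$(\mathcal K\beta)_\sigma=\int_0^\infty\mathsf K(\sigma,a)\beta_{\sigma+a}\,da,\qquad\|\mathsf K(\sigma,a)\|_{HS}\lesssim e^{-\gamma a},$$
with $\mathsf K(\sigma,a)=0$ for $\sigma+a>T'$. This is a Volterra operator, and its Neumann series proves (a).

For (b), define
$$(\mathsf K^\infty(a)\psi)(r)=\mathbf 1_{\{r<a\}}\int_0^\infty e_2(a+r'-r)\psi(r')dr'\,e_1(a),$$
and let $\mathcal K^\infty$ be the corresponding convolution operator. By Lemma 4.2 and dominated convergence,
$$\int_0^\infty\|\mathsf K(\sigma,a)-\mathsf K^\infty(a)\|_{HS}\,da\to0\quad\text{as }T'-\sigma\to\infty,\tag{5.3}$$
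uniformly in $\delta$.

The Laplace transform $\hat{\mathsf K}(z)$ of $\mathsf K^\infty$ is the right side of (4.5). It is holomorphic for $\operatorname{Re}z>-\gamma$, with Hilbert–Schmidt values. In $\operatorname{Re}z\ge-\gamma/2$ it tends to zero at infinity and is uniformly square integrable on vertical lines. By the Fredholm alternative, $(I-\hat{\mathsf K})^{-1}$ is bounded in a strip around the imaginary axis. So $\hat{\mathsf K}(I-\hat{\mathsf K})^{-1}$ lies in the Hilbert-space-valued Hardy class of that strip.

By the Paley–Wiener theorem, it is the transform of a function $\mathsf R$ with $e^{c|a|}\mathsf R\in L^2(\mathbf R)$. In particular $\mathsf R\in L^1(\mathbf R)$, and $I-\mathcal K^\infty$ is invertible on $L^\infty(\mathbf R;\mathsf H)$.

If there is no root at all, the same argument in a half-plane shows that $\mathsf R(a)=0$ for $a<0$. Then $I-\mathcal K^\infty$ maps $\mathfrak L$ onto itself. Conversely, if it does, the Laplace transform in $T'-\sigma$ shows that $I-\hat{\mathsf K}(z)$ is onto for $\operatorname{Re}z>0$. By compactness it is then injective, so there is no root.

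Now let $\mathcal K_\theta=\theta\mathcal K+(1-\theta)\mathcal K^\infty$, $0\le\theta\le1$, and suppose $\beta-\mathcal K_\theta\beta=f$ in $\mathfrak L$. Split $\beta=\beta'+\beta''$, where $\beta'$ is the part with $\sigma\le T'-m$. Gronwall's inequality gives $|\beta''|_*\le e^{Mm}|f|_*$. On the whole line,
$$(I-\mathcal K^\infty)\beta'=\mathbf 1_{\{\sigma\le T'-m\}}\big[f+\mathcal K_\theta\beta''+(\mathcal K_\theta-\mathcal K^\infty)\beta'\big].$$
By (5.3), the last term can be absorbed for a fixed large $m$. Thus $|\beta|_*\lesssim|f|_*$, uniformly in $\theta$. By the method of continuity, $I-\mathcal K$ is onto if and only if $I-\mathcal K^\infty$ is. ∎

**Lemma 5.3.** *Let $\mathbf x$ be a solution on $[r,T]$, and let $\mathbb I$ be an interval with right endpoint $r$, possibly unbounded. Suppose $\|\mathcal D_{\mathbb I}^{-1}\|\le\Lambda$, where $\Lambda\ge1$. If $\Lambda^2(\varepsilon+\|\mathbf x\|)\le c$, then $\mathbf x$ extends to a solution on $\mathbb I\cup[r,T]$ of norm $\lesssim\Lambda(\varepsilon+\|\mathbf x\|)$.*

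*Proof.* For $\mathbf y=\chi_{\mathbb I}\mathbf y$, consider the map $\mathbf y\mapsto\mathbf y-\mathcal D_{\mathbb I}^{-1}\chi_{\mathbb I}\mathbf R(\mathbf x+\mathbf y)$. By Lemma 5.1, its value at $0$ is $O(\Lambda(\varepsilon+\|\mathbf x\|))$, and its derivative is $O(\Lambda(\varepsilon+\|\mathbf x\|+\|\mathbf y\|))$. So it is a contraction of a ball of radius $M\Lambda(\varepsilon+\|\mathbf x\|)$. Adding its fixed point to $\mathbf x$ does not affect the equations on $[r,T]$. ∎

The next lemma compares $\|\mathbf x\|$ with the commitment gap in both directions.

**Lemma 5.4.** *There is $c_0>0$ with the following property. Let $\mathbf x$ be a solution on $[t_0,T]$ with $\varepsilon':=\varepsilon+\|\mathbf x\|\le c_0$. Then the linear subgame perfect equilibrium exists uniquely for all data, and*
$$\mathcal E\lesssim\varepsilon+\|\mathbf x\|,\qquad\|\mathbf x\|\lesssim\varepsilon+\mathcal E.\tag{5.4}$$

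*Proof. Step 1: existence.* By (3.3),
$$Z^w=\mathcal C\mathcal GLw+\int\tilde\Psi(\cdot,s)Z^w(s)dW(s),\qquad\|\tilde\Psi-\Psi\|\lesssim\varepsilon' .$$
By Itô's isometry, a stochastic integral operator has norm bounded by the $\mathfrak A$-norm of its kernel. By (4.1), the one with kernel $\Psi$ has norm at most $\sqrt\vartheta$ in the norm weighted by $\Theta$. Hence $\|Z^w\|+\|\mathbb Lw\|\lesssim\|w\|$ for small $c_0$.

We have $L_{2j}=V_{22}Y_{2j}$ for $j=0,1$. Also $N^1=\bar N^1+O(\varepsilon')$, so $N^1_{12}$ and $\Pi_{20}N^1_{20}$ are $O(\varepsilon')$. By (3.2) and (3.3), for $w_i\in\mathcal V_i$,
$$\|(\mathbb Lw_1)_2\|\lesssim\varepsilon'\|w_1\|,\qquad|\mathcal N_1(w_1,w_2)|\lesssim\varepsilon'\|w_1\|\|w_2\|.\tag{5.5}$$
With (3.6), the operator acting on $g$ in (3.5) has the form
$$\begin{bmatrix}\Omega_1&O(\varepsilon')\\O(1)&\Omega_2\end{bmatrix}.\tag{5.6}$$
It has a uniformly bounded inverse. Theorem 3.1 and Lemma 3.2 give existence and uniqueness.

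*Step 2: the first estimate.* We claim that
$$\operatorname{dist}(\mathbb Lw_i,\mathcal S_i)\lesssim\varepsilon'\|w_i\|,\qquad i=1,2.\tag{5.7}$$
For $i=1$ this is (5.5). For $i=2$, write $\mathbb Lw_2=a+a'$ with $a\in\mathcal S_1$ and $a'\in\mathcal S_2$. The follower can realize any control, so there is $w_1$ with $\mathbb Lw_1=a+(0,(\mathbb Lw_1)_2)$. By (3.6) and (5.5),
$$\|w_1\|^2\lesssim\mathcal J_1(\mathbb Lw_1,\mathbb Lw_1)\lesssim\|a\|^2+\varepsilon'^2\|w_1\|^2,$$
so $\|w_1\|\lesssim\|a\|$. Then
$$c\|a\|^2\le\mathcal J_1(\mathbb Lw_2,a)=\mathcal N_1(w_2,w_1)-\mathcal J_1\big(\mathbb Lw_2,(0,(\mathbb Lw_1)_2)\big)\lesssim\varepsilon'\|w_2\|\|a\|,$$
which proves (5.7).

Write $v^S=\mathbb Lg^S$. By (2.4) and (5.7), $g^S$ satisfies (3.5) up to $O(\varepsilon'\|d\|\|w_i\|)$. By (5.6), $\|g-g^S\|\lesssim\varepsilon'\|d\|$. Hence $\mathcal E\lesssim\varepsilon'$.

*Step 3: the second estimate.* For $\phi\in\mathcal V_2$, take $f_1=(0,0,0,\phi)$ and all other data zero. This term does not affect the follower's best response, so $v^S=0$ and $\|\mathbb Lg\|\le\mathcal E\|\phi\|$. By (3.5),
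$$|\langle\phi,(\mathbb Lw_1)_2\rangle|=|\mathcal J_1(\mathbb Lg,\mathbb Lw_1)|\lesssim\mathcal E\|\phi\|\|w_1\|.$$
For deterministic $w_1$ we have $\mathbb E(\mathbb Lw_1)_2=V_{22}Y_{21}w_1$. Since $V_{22}$ has a bounded left inverse, $\|Y_{21}\|_{op}\lesssim\mathcal E$.

Put $\varrho=\varepsilon+\|\mathbf x\|^2$. By Lemma 5.1, $\mathcal D_{[t_0,T]}\mathbf x=O(\varrho)$. The first three block rows show that $p_1,Y_{11},Y_{10}$ are $O(\varrho)$. The fourth then gives $Y_{21}=\chi_{[t_0,T]}\mathcal KY_{21}+O(\varrho)$, and (5.2) yields $\|Y_{21}\|\lesssim\mathcal E+\varrho$. The components $Y_{12},p_2,Y_{22},Y_{20}$ inherit this bound, in this order. Absorbing $\|\mathbf x\|^2$ finishes the proof. ∎

We can now state the main result.

**Theorem 5.1.** *Let (H1) and (H2) hold. There are $c,\gamma,M>0$, depending only on $h$ and the coefficient matrices, such that the following holds whenever $\varepsilon=e^{-\gamma\delta}+\|U\|^2\le c$.*

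(i) *Suppose that (4.5) has no root with $\operatorname{Re}z\ge0$. Then for every horizon $T-t_0>\delta$ and all data, there is a unique linear subgame perfect equilibrium, and*
$$\|\xi^E-\xi^S\|\le M\big(e^{-\gamma\delta}+\|U\|^2\big)\|d\|.$$

(ii) *Let $U=0$ and $\delta<T-t_0\le(1+c)\delta$. Then, without any root condition, there is a unique linear subgame perfect equilibrium, and $\mathcal E\le Me^{-\gamma\delta/2}$.*

*Proof.* Apply Lemma 5.3 with $r=T$ and $\mathbf x=0$, and then Lemma 5.4. For (i), take $\mathbb I=(-\infty,T]$, where $\Lambda\lesssim1$ by Lemma 5.2(b). For (ii), take $\mathbb I=[t_0,T]$, where $\Lambda\lesssim e^{\gamma\delta/4}$ for small $c$ by Lemma 5.2(a). ∎

**Remark 5.2.** The comparison is with the Stackelberg strategy for the same delay. That strategy need not be small for large $\delta$, because the terms $f_i$ act over the whole horizon. By (2.3), the costs of the two outcomes in (i) differ by $O(\varepsilon)\|d\|^2$.

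For the converse we need one more lemma.

**Lemma 5.5.** *Suppose that no characteristic root lies on the imaginary axis. There is $c_1>0$ such that, if $\varepsilon\le c_1$, at least one of the following holds.*

(a) *On some finite horizon the linear subgame perfect equilibrium exists uniquely for all data, and $\mathcal E\ge c_1$.*

(b) $\operatorname{dist}\big(\bar\Omega_2^{-1}\mathbf R_{21}(0),\ (I-\mathcal K)\mathfrak B\big)\lesssim\|\mathbf R_{12}(0)\|+\varepsilon\|\mathbf R(0)\|.$

*Proof.* Suppose that (a) fails. Let $M_1$ be the constant in the second estimate of (5.4). Starting from $\mathbf x=0$, extend the solution first to $[T'-1,T]$ and then by unit intervals. By Lemma 5.2(a), $\Lambda\lesssim1$ at each step.

If $\|\mathbf x\|\le2M_1c_1$ before a step, Lemma 5.3 gives an extension of norm $O(c_1)$. For small $c_1$, Lemma 5.4 applies to it. Since (a) fails, $\mathcal E<c_1$, and the norm is again at most $2M_1c_1$. We obtain a solution on $(-\infty,T]$ with the same bound.

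By Lemma 5.1,
$$\|\mathcal D\mathbf x+\mathbf R(0)\|\lesssim(\varepsilon+\|\mathbf x\|)\|\mathbf x\| .$$
For small $c_1$, Lemma 5.2(b) gives $\|\mathbf x\|\lesssim\|\mathbf R(0)\|\lesssim\varepsilon$. So the right side is $O(\varepsilon\|\mathbf R(0)\|)$. The first three components of $\mathbf R(0)$ vanish, so $p_1,Y_{11},Y_{10}$ are also $O(\varepsilon\|\mathbf R(0)\|)$. Eliminating $Y_{12}$ from the fourth block row gives (b). ∎

**Theorem 5.2.** *Let (H1) and (H2) hold. Suppose that (4.5) has a root with $\operatorname{Re}z>0$ and none with $\operatorname{Re}z=0$. Then there is $c_1>0$ with the following property. For every large $\delta$ there are a perturbation $U$ with $\|U\|^2\lesssim e^{-\gamma\delta}$ and a finite horizon such that the linear subgame perfect equilibrium exists uniquely and $\mathcal E\ge c_1$.*

*Proof.* By Lemma 5.2(b), $(I-\mathcal K)\mathfrak B$ is a proper closed subspace. Riesz's lemma gives $f\in\mathfrak B$ with $\|f\|=1$ at distance at least $1/2$ from it.

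By Lemma 4.1 and (4.2), the lower right $2\times2$ block of $\bar SV$ has a localized left inverse $V^-$. For $\theta>0$ put
$$U=\sqrt\theta\,[\bar\Omega_2f,\ I]\,V^- .$$
Then $\|U\|^2\lesssim\theta$, and for small $\theta$ we have $\mathbf R_{21}(0)=\theta\bar\Omega_2f+O(e^{-\gamma\delta})$. Alternative (b) of Lemma 5.5 would give $\theta\lesssim e^{-\gamma\delta}+\theta^2$. This is false for $\theta=M_2e^{-\gamma\delta}$, with $M_2$ a large constant and $\delta$ large. Hence (a) holds. ∎

## 6. Applications

In the first example we compute the threshold and show that failure occurs without any perturbation. In the second, noise and delay are both present, and the root condition holds for all weights.

### 6.1 One-dimensional case

Take $h=0$, $\mathcal C=0$, $U=0$ and $q>0$. Apart from the data $d$, the game is
$$\begin{gathered}\dot X(t)=u_1(t)+u_2(t-\delta),\\ J_1=\int_{t_0}^T(X^2+u_1^2)dt+X(T)^2,\qquad J_2=\int_{t_0}^T\big(qX^2+u_2(t-\delta)^2\big)dt+\frac q2X(T)^2 .\end{gathered}\tag{6.1}$$
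The terminal terms are the costs of continuing forever with $u_1=-X$ and $u_2=0$. We take $v_1=u_1+X$ as the follower's control. Then $A=-1$, and (H1) and (H2) hold. This substitution preserves the class (2.5) and changes $\mathcal E$ by at most a constant factor.

**Theorem 6.1.** *Consider the game (6.1).*

(i) *If $q<32$, then for large $\delta$ the linear subgame perfect equilibrium exists uniquely on every horizon, and $\mathcal E\le Me^{-\gamma\delta}$.*

(ii) *If $q>32$, there is $c_1>0$ such that for every large $\delta$ there is a horizon on which this equilibrium exists uniquely and $\mathcal E\ge c_1$.*

*Proof. Step 1: the operators of Section 4.* Let $R$ be convolution with $e^{-t}\mathbf 1_{\{t>0\}}$. Since $x(T)^2=\int2x\dot x\,dt$, the form $H^1$ equals $\int[v_1^2+2x(v_0+v_2)]dt$. Hence
$$\bar S=I,\qquad\bar\Omega_1=\bar\Omega_2=1,\qquad V_{10}=0,\qquad V_{11}=I,\qquad\Gamma=-R^*.$$
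Continue all inputs by zero after $T$. Then the form $H^2$ equals $\int_{\mathbf R}(qx^2+v_2^2)dt$. It follows that $\bar N^2_{11}(t,s)=\frac q2e^{-|t-s|}$.

We have $RR^*=\frac12(R+R^*)$. So along the best response the state is $x=\frac12(R-R^*)v_2$, and the follower's cost is $\langle RR^*v_2,v_2\rangle$. Put $m_1=Rv_2$ and $m_2=Rm_1$. By Plancherel's theorem, the costs of the follower and the leader along the best response are
$$\int_{\mathbf R}m_1^2\,dt\qquad\text{and}\qquad\int_{\mathbf R}\big[v_2^2+q(m_1-m_2)^2\big]dt.\tag{6.2}$$
Their Fourier symbols are $(1+\omega^2)^{-1}$ and $1+q\omega^2(1+\omega^2)^{-2}$.

*Step 2: the roots.* By Lemma 4.1, the symbol of $N^{1,\infty}_{22}$ is the quotient of these two symbols, namely
$$\frac{1+\omega^2}{(1+\omega^2)^2+q\omega^2}.$$
Let $\lambda=\sqrt{q+4}$, and let $\mu_1,\mu_2>0$ satisfy $\mu_1+\mu_2=\lambda$ and $\mu_1\mu_2=1$. Fourier inversion gives
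$$e_1(r)=\frac q2e^{-r},\qquad e_2(r)=\frac{e^{-\mu_1r}+e^{-\mu_2r}}{2\lambda}.$$
The right side of (4.5) is always a multiple of $e^{-(z+1)r}$. Thus $z$ is a root if and only if $\rho(z)=1$, where
$$\rho(z)=\frac q2\int_0^\infty re^{-(z+1)r}e_2(r)dr=\frac q{4\lambda}\sum_{j=1}^2\frac1{(z+1+\mu_j)^2}.$$
For nonreal $z$ with $\operatorname{Re}z\ge0$, the two summands have nonzero imaginary parts of the same sign. On $[0,\infty)$, $\rho$ decreases to zero from
$$\rho(0)=\frac q{4(\lambda+2)}=\frac{\sqrt{q+4}-2}4 .$$
So there is no root for $q<32$, and (i) follows from Theorem 5.1. For $q>32$ there is exactly one root, and it is positive. Hence Lemma 5.5 applies.

*Step 3: positivity.* By (6.2), $V_{22}(\cdot,s)$ is the optimal control on $(s,T)$ for
$$\dot m_1=-m_1+v_2,\qquad\dot m_2=m_1-m_2,\qquad m(s)=(1,0).$$
The running cost is $v_2^2+q(m_1-m_2)^2$. The terminal matrix is the cost of the free motion,
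$$\Sigma(T)=\frac q4\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.$$
Thus the Riccati solution satisfies $0\le\Sigma\le\Sigma(T)$, and
$$-\dot\Sigma_{22}=q-2\Sigma_{22}-\Sigma_{12}^2,\qquad-\dot\Sigma_{12}=-(2+\Sigma_{11})\Sigma_{12}+\Sigma_{22}-q .$$
Since $\Sigma_{22}\le q/2$ and $\Sigma_{12}(T)<0$, we get $\Sigma_{12}\le0$. The closed loop system, in which $\dot m_1=-(1+\Sigma_{11})m_1-\Sigma_{12}m_2$, is therefore cooperative. Its trajectory $m^s$ satisfies $m_1^s(r)\ge e^{-(1+q/4)(r-s)}$ for $r\ge s$. Consequently
$$\bar N^1_{22}(t,s)=\int m_1^tm_1^s\,dr>0,$$
and the bounded function
$$\nu(t):=1+\int_t^Te^{-(r-t)}V_{22}(r,t)dr=2\int_t^\infty e^{-(r-t)}m_1^t(r)dr$$
satisfies $\nu\ge8/(8+q)$.

*Step 4: the residual.* For $r<t$ we have $V_{12}(r,t)=-\nu(t)e^{-(t-r)}$. Thus $\|V^\delta-V\|\lesssim e^{-\delta}$.

The state $x^t$ generated by column $(2,t)$ of $V$ is bounded, and it equals $-\frac12\nu(t)e^{-(t-r)}$ for $r<t$. For $t>s$ this gives
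$$\bar N^2_{20}(t,s)=\bar N^2_{21}(t,s)=q\int_s^\infty x^t(r)e^{-(r-s)}dr=-\frac q2\nu(t)(t-s)e^{-(t-s)}+O(e^{-(t-s)}).$$
Put $f(\tau,\sigma)=\nu(\tau+\delta)e^{-(\tau-\sigma)}$. By (4.3),
$$\|\mathbf R(0)\|\lesssim\delta e^{-\delta},\qquad\|\mathbf R_{12}(0)\|\lesssim e^{-\delta},\qquad\mathbf R_{21}(0)=-\frac q2\delta e^{-\delta}f+O(e^{-\delta}).$$
When times are measured from $T'$, neither $f$ nor $\mathcal K$ depends on $\delta$.

Suppose that alternative (b) of Lemma 5.5 holds for arbitrarily large $\delta$. The range of $I-\mathcal K$ is closed, so it contains $f$. Write $\beta=f+\mathcal K\beta$ with $\beta\in\mathfrak B$. By (5.1), $\beta(\tau,\sigma)=e^{-(\tau-\sigma)}y(\tau)$, where $y$ is bounded and
$$y(\tau)=\nu(\tau+\delta)+\frac q2\int_\tau^{T'}(\tau'-\tau)e^{-(\tau'-\tau)}E_2(\tau,\tau')y(\tau')d\tau' .$$
By Step 3 and Volterra iteration, $y\ge0$. Let $l=\liminf_{\tau\to-\infty}y(\tau)$, which is finite. Lemma 4.2 and Fatou's lemma give
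$$l\ge\frac8{8+q}+\rho(0)\,l .$$
This is impossible, since $\rho(0)>1$. So alternative (a) holds for all large $\delta$, which is (ii). ∎

### 6.2 Resource allocation problem

In the research and development model of [8, Section 5.2], the scalar technology gap between two firms satisfies
$$dX=[AX+\bar B_1v_1+\bar B_2v_2]dt+[CX+\bar D_1v_1+\bar D_2v_2]dW,\qquad\bar B_1+C\bar D_1=0 .$$
Let the research of the two firms take the times $h$ and $\delta$. Assume $2A+C^2<0$, which is (H2). Take running costs $Q_iX^2+R_iv_i^2$ with $Q_i\ge0$ and $R_i>0$, any $G_i\ge0$, and arbitrary linear terms. The follower's net control weight is zero in [8], and that limiting case is not covered here.

Let $T=\infty$ and $v_2=0$, and start from an impulse $x_0$. Integrating $d(Px^2)$ and using $\bar B_1+C\bar D_1=0$, we find that the cost $H^i[P]$ equals
$$Px_0^2+\int\Big\{\big[Q_i+(2A+C^2)P\big]x^2+\big[\mathbf 1_{\{i=1\}}R_1+P\bar D_1^2\big]v_1^2\Big\}dt .$$
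For $i=1$ and $P=P_1^\infty$, the minimum of the integral is zero. A negative coefficient of $x^2$ is excluded by taking $v_1=0$. A positive one is excluded because the minimum is attained. So the coefficient vanishes, and $V_{10}^\infty=0$, $V_{11}^\infty=I$.

The equation for $P_2^\infty$ then makes the coefficient of $x^2$ vanish for $i=2$ as well. Hence $N^{2,\infty}_{11}=P_2^\infty\bar D_1^2$ is a multiplication operator, and $e_1=0$. There is no characteristic root, and Theorem 5.1(i) applies for all the weights above. A firm whose research takes long enough thus acts as the Stackelberg leader on every horizon, up to an exponentially small error, although it makes no promise.

## 7. Concluding remarks

For constant coefficients satisfying (H1) and (H2), we have determined when a long delay robustly turns the open-loop Stackelberg strategy into an approximate subgame perfect outcome, except when a characteristic root lies on the imaginary axis. Without roots in the closed right half-plane, the linear equilibrium exists uniquely on every horizon and the error is exponentially small (Theorem 5.1). With a root in the open right half-plane, an exponentially small interaction can grow to a gap of fixed size (Theorem 5.2). In the game (6.1) the dynamics supply this interaction themselves (Theorem 6.1).

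Several questions remain open. We have not treated roots on the imaginary axis, such as the case $q=32$. Uniqueness is proved only within the class (2.5). Failure without a perturbation is proved only for (6.1), and we do not describe the equilibrium after it has left the Stackelberg outcome.
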